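\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Global convergence of evolutionary game dynamics with environmental feedback: a sharp uniform threshold for two identical communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Betz, Fu, and Masuda introduced an eco-evolutionary game in which two communities interact at rate $\delta$ and each type of edge carries its own environment. They classified the locally stable equilibria of the three-dimensional system obtained when the communities are identical and start from the same state. We study the global dynamics from interior initial conditions, under the payoff inequality that their classification requires. We first prove that their stable equilibria are globally stable in the three-dimensional system. For the full five-dimensional system with identical communities, we then find an explicit threshold $\delta^*$ that depends only on the payoffs. If $\delta<\delta^*$, every interior trajectory converges to a synchronous equilibrium, whatever the environmental recovery ratios. If $\delta>\delta^*$, there are recovery ratios for which almost no trajectory does. We also give an explicit criterion for the birth of stable anti-synchronous limit cycles. Finally, we give a bound on $\delta$ below which the fractions of cooperators converge for any number of communities with arbitrary recovery ratios. This bound equals $\delta^*$, and is therefore optimal, for an explicit range of payoffs that includes those of the original study.
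\end{abstract}

\textbf{keywords}: evolutionary game theory, feedback-evolving games, Lyapunov function, synchronization, Hopf bifurcation

\section{Introduction}

In an eco-evolutionary game, the actions of the players change an environment, which in turn changes the payoffs. The basic model, due to Weitz et al.~\cite{Weitz16}, couples one replicator equation to one environmental variable, and it has been extended to renewable and decaying resources \cite{Tilman20}. Because the basic model is planar, its global behavior is accessible. For example, Gong et al.~\cite{Gong22} used the Bendixson--Dulac criterion to exclude closed orbits when the interior equilibrium is linearly stable.

Less is known for structured populations. For two populations sharing one environment, there are results on families of periodic orbits for special payoffs \cite{Gong18,Kawano19} and on the stability of equilibria \cite{Paarporn24}. The work closest to the present one is that of Betz, Fu, and Masuda \cite{Betz24}, who assigned one environment to each of two communities and a third to the edges between them. Their main analytical result concerns identical communities with identical initial states, for which the five-dimensional model reduces to three dimensions. Under one inequality on the payoffs, they determined which equilibrium of the reduced system is linearly stable for each inter-community interaction rate $\delta$. For the full model, they tabulated equilibria and local stability conditions with computer assistance and observed multistability and anti-synchronous oscillations numerically. Their later study \cite{Betz26} treats general networks in a different model, with binary environments, by approximations and simulations.

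These results leave three questions open. First, linearization does not tell us which trajectories reach an equilibrium, and planar methods do not apply directly even to the reduced system. Second, the reduction suppresses every perturbation that distinguishes the two communities. Third, communities may differ from each other, and there may be more than two. We know of no global convergence theorem for the model of \cite{Betz24}.

Here we address these questions for interior initial conditions, assuming the payoff inequality of \cite{Betz24} throughout. Theorem~\ref{thm:3d} makes the classification of \cite{Betz24} global. Our main result, Theorem~\ref{thm:main}, drops the assumption of identical initial states. For every admissible payoff matrix, it gives the exact value of $\delta$ below which two identical communities converge to a common equilibrium for all recovery ratios. Theorem~\ref{thm:hopf} describes a loss of synchrony through a Hopf bifurcation. Theorem~\ref{thm:net} gives a sufficient condition for convergence of the fractions of cooperators in arbitrary networks of non-identical communities; the condition is optimal for a range of payoffs.

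Our Lyapunov functions are of Volterra type \cite{Goh77,HS98}. The idea of dividing the integrand by a response function comes from predator--prey theory \cite{Hsu78,Harrison79}. What we add is an exact expression for the derivative of such functions on a network with environments on the edges, together with choices of the divisor that attain the threshold.

Section~\ref{sec:model} presents the model and the Lyapunov functions. Sections~\ref{sec:3d} and \ref{sec:5d} treat the three- and five-dimensional systems with identical communities, and Section~\ref{sec:net} treats the general case. The longer proofs are in the appendices.

\section{Model}\label{sec:model}

\subsection{Dynamics}

An edge whose environment is in state $n\in[0,1]$ carries the payoff matrix
\[
A(n)=(1-n)\begin{pmatrix}R_0&S_0\\T_0&P_0\end{pmatrix}+n\begin{pmatrix}R_1&S_1\\T_1&P_1\end{pmatrix}.
\]
Following \cite{Gong22}, write $a=R_0-T_0$, $b=S_0-P_0$, $c=T_1-R_1$, and $d=P_1-S_1$. We always assume that
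\begin{equation}\label{assume}
a,b,c,d>0,\qquad \omega\equiv bc-ad>0.
\end{equation}
The first condition is the standing assumption of \cite{Betz24}, and the second is its stability inequality. Against opponents of whom a fraction $x$ cooperate, the payoff of cooperation minus that of defection is
\[
g(x,n)=(1-n)[ax+b(1-x)]-n[cx+d(1-x)].
\]

Consider $M$ communities, and let $x_i$ be the fraction of cooperators in community $i$. The interaction rates form a symmetric nonnegative matrix $W$ whose rows sum to $1$. We set $\delta=\max_i(1-W_{ii})$. Each pair with $W_{ij}>0$, including $i=j$, has an environment $n_{ij}=n_{ji}$ and a ratio $\theta_{ij}=\theta_{ji}>0$ of enhancement to degradation, which we call the recovery ratio. The dynamics are
\begin{align}
\dot x_i&=x_i(1-x_i)G_i, & G_i&=\sum_j W_{ij}\,g(x_j,n_{ij}),\label{dx}\\
\dot n_{ij}&=\kappa_{ij}n_{ij}(1-n_{ij})E_{ij}, & E_{ij}&=\frac{x_i+x_j}{2}-p_{ij},\label{dn}
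\end{align}
where $p_{ij}=1/(1+\theta_{ij})$ and $\kappa_{ij}=1+\theta_{ij}$.

The five-dimensional system of \cite{Betz24} is the case $M=2$, with $W_{12}=\delta\in(0,1)$ and $W_{11}=W_{22}=1-\delta$. In this case we abbreviate $n_{ii},\theta_{ii},p_{ii},\kappa_{ii}$ to $n_i,\theta_i,p_i,\kappa_i$. The communities are \emph{identical} if $\theta_1=\theta_2$, and a state is \emph{synchronous} if $x_1=x_2$ and $n_1=n_2$.

A trajectory is \emph{interior} if all its coordinates start, and hence remain, in $(0,1)$. An equilibrium is \emph{globally stable} if it is Lyapunov stable and attracts every interior trajectory. The restriction to the interior is unavoidable because every face of the unit cube is invariant.

Define
\[
\sigma=c-d,\qquad \tau=b-a,\qquad \gamma=\sigma-\tau,
\]
so that
\begin{equation}\label{omega}
\omega=\tau c+\sigma a=\tau d+\sigma b.
\end{equation}
We assume $\gamma\ge0$ without loss of generality. Indeed, the substitution $x_i\to1-x_i$, $n_{ij}\to1-n_{ij}$ preserves the form of Eqs.~\eqref{dx} and \eqref{dn}. It replaces $(a,b,c,d)$ by $(d,c,b,a)$ and $p_{ij}$ by $1-p_{ij}$, keeps $\kappa_{ij}$ and $\omega$, and reverses the sign of $\gamma$. Our proofs allow any positive $\kappa_{ij}$, with $\kappa_1=\kappa_2$ for identical communities, so they apply after the substitution. Equation~\eqref{omega} now gives $0<\omega\le\sigma(a+c)$, and hence $\sigma>0$.

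We will use the functions
\[
w(x)=-\frac{\partial g}{\partial n}=b+d+\gamma x,\qquad
s(n)=\frac{\partial g}{\partial x}=-\tau-\gamma n,\qquad
\phi(x)=\frac{ax+b(1-x)}{w(x)}.
\]
On $[0,1]$, $w$ ranges from $w_{\min}=b+d$ to $w_{\max}=a+c$, and $-\sigma\le s\le-\tau$. Because $\phi'=-\omega/w^2$, the function $\phi$ decreases strictly from $b/w_{\min}<1$ to $a/w_{\max}>0$. Direct expansion gives
\begin{equation}\label{ident}
g(x,n)=w(x)[\phi(x)-n],\qquad \gamma g(x,n)=s(n)w(x)+\omega,\qquad s(\phi(x))=-\frac{\omega}{w(x)}.
\end{equation}

\subsection{Lyapunov functions}

An asterisk denotes evaluation at a state $(x^*,n^*)$. As in \cite{HS98}, we call this state a \emph{saturated equilibrium} if
\[
(z-x_i^*)G_i^*\le0\quad\text{and}\quad(z-n_{ij}^*)E_{ij}^*\le0\qquad\text{for all }z\in[0,1]\text{ and all }i,j.
\]
In other words, a coordinate equals $1$ if its growth factor, $G_i^*$ or $E_{ij}^*$, is positive, and it equals $0$ if its growth factor is negative. Saturated equilibria are the fixed points of the continuous map that adds to each coordinate its growth factor and truncates the result to $[0,1]$. By Brouwer's theorem, at least one exists.

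Fix a saturated equilibrium and an affine function $\ell$ that is positive on $[0,1]$. Write
\[
\xi_i=x_i-x_i^*,\quad \nu_{ij}=n_{ij}-n_{ij}^*,\quad w_i=w(x_i),\quad w_i^*=w(x_i^*),\quad r_i=\frac{\ell(x_i)}{\ell(x_i^*)},
\]
and define
\begin{equation}\label{V}
V=\sum_i w_i^*\int_{x_i^*}^{x_i}\frac{\ell(x_i^*)}{\ell(z)}\,\frac{z-x_i^*}{z(1-z)}\,dz
+\sum_{i,j}\frac{W_{ij}w_i^*w_j^*}{\kappa_{ij}}\int_{n_{ij}^*}^{n_{ij}}\frac{z-n_{ij}^*}{z(1-z)}\,dz .
\end{equation}
The second sum runs over ordered pairs with $W_{ij}>0$. The function $V$ is finite in the interior of the cube and is at least a positive constant times the squared distance to $(x^*,n^*)$. It tends to $0$ at $(x^*,n^*)$, even if this point is on the boundary.

\begin{lemma}\label{lem:id}
Wherever $V$ is finite, $\dot V=B-Q$, where
\begin{align}
B&=\sum_i w_i^*\xi_iG_i^*+\sum_{i,j}W_{ij}w_i^*w_j^*\nu_{ij}E_{ij}^*\le0,\notag\\
Q&=\sum_i\frac{w_i^*\xi_i}{r_i}\sum_jW_{ij}\left[r_i\,g(x_j^*,n_{ij})-g(x_j,n_{ij})\right].\label{Q}
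\end{align}
In particular, $Q$ does not depend on $n^*$.
\end{lemma}

\begin{proof}
Using $E_{ij}=E_{ij}^*+(\xi_i+\xi_j)/2$ and the symmetry in $i$ and $j$, we obtain
\[
\dot V=\sum_i\frac{w_i^*\xi_i}{r_i}G_i+\sum_{i,j}W_{ij}w_i^*w_j^*\nu_{ij}(E_{ij}^*+\xi_i).
\]
Now substitute $\sum_jW_{ij}w_j^*\nu_{ij}=G_i^*-\sum_jW_{ij}g(x_j^*,n_{ij})$ in the coefficient of $\xi_i$. Saturation gives $B\le0$.
\end{proof}

\begin{lemma}\label{lem:conv}
Suppose that $Q\ge\varepsilon\sum_i\xi_i^2$ along an interior trajectory, for some $\varepsilon>0$. Then $x(t)\to x^*$. If $x^*\in(0,1)^M$, the trajectory converges to a saturated equilibrium of the form $(x^*,\tilde n)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:id}, $\sum_i\xi_i^2$ is integrable over $t\ge0$. Its derivative is bounded, so it tends to $0$. Hence the derivative of $\log[n_{ij}/(1-n_{ij})]$ tends to $\kappa_{ij}E_{ij}^*$, and $n_{ij}\to n_{ij}^*$ whenever $E_{ij}^*\ne0$.

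Let $x^*\in(0,1)^M$, and let $(x^*,\tilde n)$ be a limit point of the trajectory. The limit set is invariant and $x$ is constant on it, so every $G_i$ vanishes on it. Therefore $(x^*,\tilde n)$ is saturated. We finish with an argument familiar from \cite{Opial67}. Let $\tilde V$ be the function \eqref{V} centered at $(x^*,\tilde n)$. It has the same $Q$, so it does not increase along the trajectory. It tends to $0$ along a sequence of times, so it tends to $0$, and the trajectory converges.
\end{proof}

If $Q\ge0$ along all interior trajectories, the properties of $V$ listed after Eq.~\eqref{V} also show that $(x^*,n^*)$ is Lyapunov stable.

\section{Three-dimensional system}\label{sec:3d}

Let $M=2$ and $\theta_1=\theta_2$. The synchronous states form an invariant set, which carries the three-dimensional system of \cite{Betz24}. Put $m_i=(1-\delta)n_i+\delta n_{12}$.

\subsection{Saturated equilibria}

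Consider a saturated equilibrium with $x_1^*=x_2^*$. In this section and the next, $x^*$ denotes this common value, and $w^*=w(x^*)$. If $x^*=0$, all environments equal $0$ and $G_i^*=b>0$, which contradicts saturation. Similarly, $x^*\ne1$. Therefore $G_i^*=w^*[\phi(x^*)-m_i^*]=0$, so the equilibrium is synchronous, with $m_1^*=m_2^*=m^*\equiv\phi(x^*)$.

Let $U$ be the unit step function, with $U(0)=[0,1]$. The remaining conditions are $n_1^*\in U(x^*-p_1)$ and $n_{12}^*\in U(x^*-p_{12})$. They can be met if and only if
\[
\phi(x^*)\in(1-\delta)U(x^*-p_1)+\delta U(x^*-p_{12}).
\]
The right-hand side is a staircase rising from $0$ to $1$, and $\phi$ is strictly decreasing with values in $(0,1)$. Hence there is exactly one solution $x^*$.

If $\theta_1=\theta_{12}$, the resulting equilibria form the segment $L$ of synchronous states with $x^*=p_1$ and $m^*=\phi(p_1)$. If $\theta_1\ne\theta_{12}$, there is exactly one, which we denote by $\e$. It is determined by $x^*=\phi^{-1}(m^*)$ and
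\begin{align}
m^*&=\operatorname{median}\{\phi(p_1),\delta,\phi(p_{12})\}, & n_{12}^*&=\min\{1,m^*/\delta\} &&(\theta_1<\theta_{12}),\label{e1}\\
m^*&=\operatorname{median}\{\phi(p_1),1-\delta,\phi(p_{12})\}, & n_1^*&=\min\{1,m^*/(1-\delta)\} &&(\theta_1>\theta_{12}).\label{e2}
\end{align}
This is the face or edge equilibrium found to be locally stable in \cite{Betz24}. The transcritical values $\delta_{\rm c,1},\dots,\delta_{\rm c,4}$ of that paper are $\phi(p_1)$, $\phi(p_{12})$, $1-\phi(p_1)$, and $1-\phi(p_{12})$.

\subsection{Global stability}

We evaluate $Q$ for these equilibria at an arbitrary, not necessarily synchronous, state. Put
\[
\ell_i=\ell(x_i),\qquad \eta_i=\xi_i/\ell_i,\qquad D(n)=\ell(1)g(0,n)-\ell(0)g(1,n).
\]
Because $\ell$ and $g(\cdot,n)$ are affine,
\[
r_i\,g(x^*,n)-g(x_j,n)=\frac{D(n)\xi_i}{\ell(x^*)}+s(n)(x_i-x_j),\qquad
\eta_1-\eta_2=\frac{\ell(x^*)(x_1-x_2)}{\ell_1\ell_2}.
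\]
We have $\xi_i/r_i=\ell(x^*)\eta_i$, and $D$ is affine. Equation~\eqref{Q} therefore becomes
\begin{equation}\label{Qsym}
\frac{Q}{w^*}=\sum_{i=1}^2D(m_i)\,\ell_i\eta_i^2+\delta\, s(n_{12})\,\ell_1\ell_2(\eta_1-\eta_2)^2 .
\end{equation}
Moreover, $D(n)=\ell'g(0,n)-\ell(0)s(n)$, so Eq.~\eqref{ident} gives
\begin{equation}\label{D}
D(n)=\beta\omega-(1-\beta)w_{\min}s(n)\qquad\text{for}\qquad \ell(x)=w_{\min}+\beta\gamma x .
\end{equation}

\begin{theorem}\label{thm:3d}
Assume Eq.~\eqref{assume}, and let $0<\delta<1$. If $\theta_1\ne\theta_{12}$, then $\e$ is globally stable in the three-dimensional system. If $\theta_1=\theta_{12}$, every interior trajectory of that system converges to a point of $L$.
\end{theorem}

\begin{proof}
Take $\beta=1$, that is, $\ell=w$ and $D=\omega$. On synchronous states, Eq.~\eqref{Qsym} reads $Q=2\omega w^*\xi_1^2/w_1$. Apply Lemma~\ref{lem:conv}.
\end{proof}

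\section{Five-dimensional system with $\theta_1=\theta_2$}\label{sec:5d}

We keep the communities identical but allow them to start from different states.

\subsection{Local stability}

At a synchronous equilibrium, the Jacobian splits into a block tangent to the synchronous states and a transverse block, as is usual for identical coupled units \cite{Pecora98}. Define
\begin{equation}\label{Gamma}
\Gamma=(1-\delta)s(n_1^*)-\delta s(n_{12}^*).
\end{equation}

\begin{proposition}\label{prop:loc}
Assume Eq.~\eqref{assume} and $\theta_1=\theta_2\ne\theta_{12}$. If $\Gamma>0$, the five-dimensional Jacobian at $\e$ has an eigenvalue with positive real part. If $\Gamma<0$ and $\delta$ is not a transcritical value, all its eigenvalues have negative real part.
\end{proposition}

\begin{proof}
Let $f=x^*(1-x^*)$. In the variables $(x_1-x_2,n_1-n_2)$, the transverse block is
\begin{equation}\label{Jt}
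\begin{pmatrix} f\Gamma & -(1-\delta)fw^*\\ \kappa_1n_1^*(1-n_1^*) & \kappa_1(1-2n_1^*)(x^*-p_1)\end{pmatrix}.
\end{equation}
If $0<n_1^*<1$, then $x^*=p_1$, the determinant is positive, and the trace is $f\Gamma$. Otherwise the eigenvalues are $f\Gamma$ and $-\kappa_1|x^*-p_1|$, and the latter vanishes only at a transcritical value.

The tangent block is handled in the same way, as in \cite{Betz24}. Its $(x,x)$ entry is $fs(m^*)=-f\omega/w^*<0$. An environment on the boundary contributes the eigenvalue $-\kappa_1|x^*-p_1|$ or $-\kappa_{12}|x^*-p_{12}|$, which is negative away from the transcritical values. At most one of $n_1^*$ and $n_{12}^*$ lies in $(0,1)$, and that variable forms with $x$ a block of negative trace and positive determinant.
\end{proof}

The numerical examples in \cite{Betz24} use
\begin{equation}\label{num}
(a,b,c,d)=(2,1,5,2),
\end{equation}
for which $\sigma=3$, $\tau=-1$, $\omega=1$, $w_{\min}=3$, and $w_{\max}=7$. Panels (c) and (d) of Fig.~2 in that paper have $\theta_1=5$, $\theta_{12}=8$, and $\delta=0.2$ and $0.4$, which give $\Gamma=\frac65-\frac3{11}$ and $\Gamma=\frac65+\frac9{31}$. These two equilibria are thus globally stable in three dimensions but unstable in five.

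\subsection{Global stability}

Recall the normalization $\gamma\ge0$, and note that $a/c<b/d$ because $\omega>0$. Define
\begin{equation}\label{dstar}
\delta^*=\begin{cases}
\dfrac{\omega}{2\sigma w_{\max}} & \text{if }\ \dfrac{\tau}{\sigma}\le\dfrac ac \quad\text{(Case 1)},\\[2.5ex]
\dfrac{\tau}{\tau+\sigma} & \text{if }\ \dfrac ac<\dfrac{\tau}{\sigma}<\dfrac bd \quad\text{(Case 2)},\\[2.5ex]
1-\dfrac{\omega}{2\tau w_{\min}} & \text{if }\ \dfrac{\tau}{\sigma}\ge\dfrac bd \quad\text{(Case 3)}.
\end{cases}
\end{equation}
Equation~\eqref{omega} shows that $0<\delta^*\le1/2$ in each case.

\begin{theorem}\label{thm:main}
Assume Eq.~\eqref{assume}, and consider the five-dimensional system with $\theta_1=\theta_2$.
\begin{enumerate}
\item[(a)] Let $\delta<\delta^*$. For all $\theta_1\ne\theta_{12}$, the equilibrium $\e$ is globally stable. For all $\theta_1=\theta_{12}$, every interior trajectory converges to a point of $L$.
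\item[(b)] Let $\delta>\delta^*$. There are $\theta_1\ne\theta_{12}$ such that $\e$ is linearly unstable and, for Lebesgue-almost every interior initial condition, $x_1(t)$ and $x_2(t)$ do not converge to a common limit.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The three cases in Eq.~\eqref{dstar} correspond to $\beta=1$, $0$, and $-1$ in Eq.~\eqref{D}. For the payoffs in Eq.~\eqref{num}, $\delta^*=1/42$.

\subsection{Anti-synchronous limit cycles}

Let $\theta_1<\theta_{12}$ and $\delta<\phi(p_1)$. By Eq.~\eqref{e1}, $\e$ has $x^*=p_1$, $n_{12}^*=1$, and $n_1^*=[\phi(p_1)-\delta]/(1-\delta)\in(0,1)$. Then $\Gamma=2\delta\sigma-\omega/w^*$, which changes sign at
\[
\delta_{\rm H}=\frac{\omega}{2\sigma w(p_1)}.
\]
With $f=p_1(1-p_1)$ and all quantities evaluated at $\delta=\delta_{\rm H}$, put
\begin{gather*}
\Omega=\sqrt{\kappa_1(1-\delta_{\rm H})fw^*n_1^*(1-n_1^*)},\qquad
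\lambda=\frac{1-2p_1}{f}+\frac{\gamma}{w^*},\qquad
\mu=\frac{\kappa_1(1-2n_1^*)}{2\Omega},\\
\zeta=\frac{4\delta_{\rm H}\sigma f}{\Omega},\qquad
C=\lambda^2+\mu^2-\frac{\gamma}{2w^*}(3\lambda+\mu\zeta).
\end{gather*}
We call a periodic orbit \emph{anti-synchronous} if $(x_2,n_2)$ equals $(x_1,n_1)$ shifted by half a period.

\begin{theorem}\label{thm:hopf}
Assume Eq.~\eqref{assume}, $\gamma\ge0$, $\theta_1=\theta_2<\theta_{12}$, and $\delta_{\rm H}<\phi(p_1)$.
\begin{enumerate}
\item[(a)] If $C>0$, then for all $\delta$ slightly above $\delta_{\rm H}$ the face $n_{12}=1$ contains an anti-synchronous periodic orbit that is asymptotically orbitally stable in the five-dimensional system.
\item[(b)] If $C<0$, then for all $\delta$ slightly below $\delta_{\rm H}$ this face contains an unstable anti-synchronous periodic orbit, and $\e$ is linearly stable but not globally stable.
\end{enumerate}
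\end{theorem}

The proof is in Appendix~\ref{app:hopf}. Both alternatives occur. For Eq.~\eqref{num} and $\theta_1=5$, we have $\delta_{\rm H}=1/22<7/22=\phi(p_1)$, $\lambda=324/55$, $\mu\zeta=9/55$, and $\gamma/(2w^*)=6/11$, so $C>0$. This proves that the model has stable oscillations of the kind observed numerically, for other parameter values, in \cite{Betz24}. For $(a,b,c,d)=(3,3,2,1)$ and $\theta_1=1$, we have $\delta_{\rm H}=1/3<2/3=\phi(p_1)$, $\lambda=2/9$, $\mu=0$, and $C=-2/81$.

\section{Non-identical communities and larger networks}\label{sec:net}

We now allow any number of communities and any recovery ratios. Define
\[
\chi=\frac{w_{\max}+w_{\min}}{2\sqrt{w_{\max}w_{\min}}},\qquad
k=\begin{cases}2&\text{if }w_{\max}\le5w_{\min},\\ 1+\chi&\text{otherwise},\end{cases}
\]
and
\begin{equation}\label{ddag}
\delta^\dagger=\frac{\omega}{w_{\max}\max\{k\sigma,\,-(\chi-1)\tau\}} .
\end{equation}

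\begin{theorem}\label{thm:net}
Assume Eq.~\eqref{assume}. Let $M$, $W$, and the $\theta_{ij}$ be arbitrary, subject to $\delta<\delta^\dagger$.
\begin{enumerate}
\item[(a)] There is $x^*\in[0,1]^M$ such that $x(t)\to x^*$ along every interior trajectory. If $x^*\in(0,1)^M$, every interior trajectory converges to an equilibrium.
\item[(b)] If $M=2$, then $x^*\in(0,1)^2$. If, in addition, $2p_{12}\ne p_1+p_2$, the five-dimensional system has a globally stable equilibrium.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:net}. The bound $\delta^\dagger$ depends on neither the number of communities nor the way they are connected.

\begin{corollary}\label{cor}
Assume Eq.~\eqref{assume}, $\gamma\ge0$, and
\begin{equation}\label{range}
-5\le\tau/\sigma\le a/c,\qquad w_{\max}\le5w_{\min}.
\end{equation}
Then $\delta^\dagger=\delta^*$, and for every $\delta\in(\delta^\dagger,1)$ the conclusion of Theorem~\ref{thm:net}(a) fails for some two-community network.
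\end{corollary}

\begin{proof}
We have $k=2$ and $\chi\le3/\sqrt5<7/5$, so $-(\chi-1)\tau\le2\sigma$. Thus Eq.~\eqref{ddag} agrees with Case~1 of Eq.~\eqref{dstar}. For $\delta>\delta^*$, take the recovery ratios from Theorem~\ref{thm:main}(b). Then $x_1$ and $x_2$ have a common limit along synchronous interior trajectories by Theorem~\ref{thm:3d}, whereas along almost every trajectory they do not.
\end{proof}

The payoffs in Eq.~\eqref{num} satisfy Eq.~\eqref{range}. For them, the fractions of cooperators converge to a limit independent of the interior initial condition, on every network and for all recovery ratios, whenever $\delta<1/42$. The constant $1/42$ cannot be increased.

\section{Discussion}

The local classification of \cite{Betz24} describes the fate of all interior trajectories of the three-dimensional system, but it need not describe the full system. The reason is visible in Eq.~\eqref{Gamma}. When $s(n_{12})<0$, more cooperation in one community lowers the incentive to cooperate in the other, which amplifies differences between them. Under Eq.~\eqref{assume}, $s$ is negative for at least one extreme state of the environment. The inequality that stabilizes a single population thus also makes it possible for two populations to lose synchrony.

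For identical communities and $\delta\ne\delta^*$, Theorem~\ref{thm:main} shows that the absence of linear instability of $\e$ for all recovery ratios is equivalent to its global stability for all recovery ratios. Theorem~\ref{thm:hopf}(b) shows that the equivalence can fail when the ratios are fixed. The threshold $\delta^*$ is sharp in this uniform sense, and particular ratios may allow convergence at larger $\delta$.

We have not treated the borderline $\delta=\delta^*$ or payoffs with $\omega\le0$. For non-identical communities, we do not know the optimal bound for general payoffs outside the range \eqref{range}. For $M\ge3$, we have not proved that all environments converge when some $x_i^*$ equals $0$ or $1$. Whether the apparently aperiodic trajectories reported in \cite{Betz24} are chaotic is also not settled here.

\appendix

\section{Threshold of the five-dimensional system with $\theta_1=\theta_2$}\label{app:main}

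We prove Theorem~\ref{thm:main}.

\subsection{Convergence for $\delta<\delta^*$}

Because $\ell_i\eta_i=\xi_i$, we have
\begin{equation}\label{lagr}
\ell_1\ell_2(\eta_1-\eta_2)^2=(\ell_1+\ell_2)(\ell_1\eta_1^2+\ell_2\eta_2^2)-(\xi_1+\xi_2)^2 .
\end{equation}
Let $\ell_{\max}$ be the maximum of $\ell$ on $[0,1]$. The left-hand side of Eq.~\eqref{lagr} thus lies between $0$ and $2\ell_{\max}(\ell_1\eta_1^2+\ell_2\eta_2^2)$, and Eq.~\eqref{Qsym} gives
\[
\frac{Q}{w^*}\ge\sum_{i=1}^2\Phi_i\frac{\xi_i^2}{\ell_i},\qquad
\Phi_i=D(m_i)+2\delta\,\ell_{\max}\min\{s(n_{12}),0\}.
\]
It suffices to bound $\Phi_i$ below by a positive constant. Lemma~\ref{lem:conv} then gives convergence to a saturated equilibrium with $x_1^*=x_2^*$, which by Section~\ref{sec:3d} is $\e$ or a point of $L$. We use Eq.~\eqref{D} and $s(m_i)=(1-\delta)s(n_i)+\delta s(n_{12})$. In Cases 2 and 3 we have $\tau>0$, so $s<0$ on $[0,1]$.

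\subsubsection*{Case 1}
Take $\beta=1$. Then $\ell_{\max}=w_{\max}$ and $\Phi_i\ge\omega-2\delta\sigma w_{\max}>0$.

\subsubsection*{Case 2}
Take $\beta=0$. Then $\ell_{\max}=w_{\min}$ and
\[
\Phi_i=w_{\min}[-(1-\delta)s(n_i)+\delta s(n_{12})]\ge w_{\min}[(1-\delta)\tau-\delta\sigma]>0.
\]

\subsubsection*{Case 3}
Take $\beta=-1$. The function $\ell(x)=w_{\min}-\gamma x$ is positive because $\gamma<\sigma\le\tau d/b<d$. We have $\ell_{\max}=w_{\min}$, the terms in $n_{12}$ cancel, and
\[
\Phi_i=-\omega-2(1-\delta)w_{\min}s(n_i)\ge2(1-\delta)\tau w_{\min}-\omega>0.
\]

\subsection{Instability for $\delta>\delta^*$}

Every $m\in(\phi(1),\phi(0))$ occurs as $m^*$ in Eq.~\eqref{e1}. If $m\ge\delta$, take $p_1=\phi^{-1}(m)$ and any $p_{12}<p_1$. If $m<\delta$, take $p_{12}=\phi^{-1}(m)$ and any $p_1>p_{12}$. The first choice gives $n_{12}^*=1$, and the second gives $n_1^*=0$. Equation~\eqref{Gamma} becomes
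\[
\Gamma(m,\delta)=\begin{cases}s(m)+2\delta\sigma&\text{if }\delta\le m,\\ -s(m)-2(1-\delta)\tau&\text{if }\delta\ge m.\end{cases}
\]
This function is continuous. In each case there is $m^\circ\in[\phi(1),\phi(0)]$ with $\Gamma(m^\circ,\delta^*)=0$:
\begin{itemize}
\item In Case 1, take $m^\circ=\phi(1)=a/w_{\max}$. Equation~\eqref{omega} gives $\omega\le2\sigma a$, so $\delta^*\le m^\circ$. Hence $\Gamma=-\omega/w_{\max}+2\delta^*\sigma=0$.
\item In Case 2, take $m^\circ=\delta^*$, which lies between $a/(a+c)$ and $b/(b+d)$. Then $\Gamma=-\tau+\delta^*(\tau+\sigma)=0$.
\item In Case 3, take $m^\circ=\phi(0)=b/w_{\min}$. Equation~\eqref{omega} gives $\omega\le2\tau d$, so $\delta^*\ge m^\circ$. Hence $\Gamma=\omega/w_{\min}-2(1-\delta^*)\tau=0$.
\end{itemize}
The function $\Gamma(m^\circ,\cdot)$ is strictly increasing for $\delta\le m^\circ$. For $\delta\ge m^\circ$, it is strictly increasing if $\tau>0$, and it is positive if $\tau\le0$ because $s(m^\circ)<0$. Therefore $\Gamma(m^\circ,\delta)>0$ for all $\delta>\delta^*$. Given such a $\delta$, continuity provides $m\in(\phi(1),\phi(0))$ with $\Gamma(m,\delta)>0$. For the corresponding recovery ratios, $\e$ is linearly unstable by Proposition~\ref{prop:loc}.

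Suppose that $x_1$ and $x_2$ tend to a common limit $\bar x$ along an interior trajectory. If $\bar x=0$, all environments tend to $0$ and $G_i\to b>0$, which is impossible. Similarly, $\bar x\ne1$. As in the proof of Lemma~\ref{lem:conv}, $G_1=G_2=0$ on the limit set, and each environment whose growth factor has a nonzero limit tends to the corresponding endpoint. Every limit point is therefore saturated with $x_1=x_2$, so the trajectory converges to $\e$.

We now use the center-stable manifold theorem \cite{Shub87}: if the Jacobian at an equilibrium has an eigenvalue with positive real part, the points whose forward orbits stay in a sufficiently small neighborhood lie in a $C^1$ manifold of positive codimension. The initial conditions attracted to $\e$ lie in the preimages of this manifold under the time-$j$ maps of the flow, $j=0,1,2,\dots$. These maps are local diffeomorphisms, so the union of the preimages has measure zero. \qed

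\section{Hopf bifurcation on the face $n_{12}=1$}\label{app:hopf}

We prove Theorem~\ref{thm:hopf} using the Hopf theorem in the following form \cite{Kuznetsov04}. Suppose that a simple pair of eigenvalues crosses the imaginary axis with nonzero speed, that all other eigenvalues have negative real part, and that the first Lyapunov coefficient $l_1$ is nonzero. Then a unique small hyperbolic periodic orbit bifurcates. If $l_1<0$, it is stable and exists on the side where the equilibrium is unstable. If $l_1>0$, it is unstable and exists on the other side.

We work in the invariant four-dimensional face $n_{12}=1$. The block \eqref{Jt} has eigenvalues $\pm \mathrm{i}\Omega$ at $\delta_{\rm H}$, and its trace has derivative $2f\sigma>0$ with respect to $\delta$. The tangent block is stable by the proof of Proposition~\ref{prop:loc}. It remains to find the sign of $l_1$.

Set $\delta=\delta_{\rm H}$, $q=\delta_{\rm H}\sigma$, and $\nu_i=n_i-n_1^*$. Because $\Gamma=0$, we have $(1-\delta)s(n_1^*)=-q$. The equations on the face are
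\[
\dot\xi_i=-F(x_i)\nu_i-q\,x_i(1-x_i)(\xi_1+\xi_2),\qquad \dot\nu_i=K(n_i)\xi_i,
\]
where $F(x)=(1-\delta)x(1-x)w(x)$ and $K(n)=\kappa_1n(1-n)$. Let $F_0,K_0$ be the values and $F_1,K_1$ the derivatives of these functions at $\e$. Then $\Omega^2=F_0K_0$, $\lambda=F_1/F_0$, and $\mu=K_1/(2\Omega)$.

Write $\xi_{1,2}=X\pm u$ and $\nu_{1,2}=Y\pm v$. The linear flow in the critical plane is $\dot u=-F_0v$, $\dot v=K_0u$, with solutions
\[
u=\alpha\cos\Omega t,\qquad v=(K_0\alpha/\Omega)\sin\Omega t .
\]
On a center manifold, $X$ and $Y$ are of second order in $(u,v)$. By invariance of the manifold, their quadratic parts, evaluated along the linear flow, form the unique periodic solution of
\[
\dot X=-2qfX-F_0Y-F_1uv,\qquad \dot Y=K_0X+K_1uv .
\]
Eliminating $Y$ gives
\[
\ddot X+2qf\dot X+\Omega^2X=-\Omega^2\alpha^2(\lambda\cos2\Omega t+\mu\sin2\Omega t),
\]
and hence
\[
X=\operatorname{Re}\bigl(\hat Xe^{2\mathrm{i}\Omega t}\bigr),\qquad \hat X=\alpha^2\,\frac{\lambda-\mathrm{i}\mu}{3-\mathrm{i}\zeta}.
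\]

Take $V$ with $\ell=w$. On the face, $V$ is smooth near $\e$ and $B=0$, so $\dot V=-Q$. We use Eqs.~\eqref{Qsym} and \eqref{lagr}, together with $\omega=2qw^*$ and $w_1+w_2=2w^*+2\gamma X$. On the center manifold, we obtain
\[
Q=4qw^*X\left[X-\frac\gamma2\left(\frac{\xi_1^2}{w_1}+\frac{\xi_2^2}{w_2}\right)\right]
=4qw^*\left(X^2-\frac{\gamma}{w^*}Xu^2\right)+O(\alpha^5).
\]
To leading order, the means of $X^2$ and $Xu^2$ over one period are
\[
\frac{|\hat X|^2}{2}=\frac{\alpha^4(\lambda^2+\mu^2)}{2(9+\zeta^2)},\qquad
\frac{\operatorname{Re}\hat X}{4}\,\alpha^2=\frac{\alpha^4(3\lambda+\mu\zeta)}{4(9+\zeta^2)} .
\]
During one return to the half-line $v=0$, $u>0$, starting from $u=\alpha$, the function $V$ therefore changes by
\[
-\frac{2\pi}{\Omega}\,\frac{2qw^*C}{9+\zeta^2}\,\alpha^4+O(\alpha^5).
\]
On this half-line, $V$ is a positive multiple of $\alpha^2$ to leading order. The return map is $\alpha\mapsto\alpha+l\alpha^3+O(\alpha^4)$, where $l$ has the sign of $l_1$. Hence $l_1$ has the sign of $-C$, and the Hopf theorem gives the periodic orbits in the face.

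By uniqueness, exchanging the communities maps the small orbit to itself. The exchange is an involution commuting with the flow, so it acts on the orbit as the identity or as a shift by half a period. The orbit is not synchronous, because the tangent block is stable. It is therefore anti-synchronous.

Near $\e$ we have $E_{12}>0$, so the Floquet multiplier normal to the face is $\exp(-\kappa_{12}\oint E_{12}\,dt)<1$. This proves (a). In (b), the orbit is hyperbolic in five dimensions and its unstable direction is tangent to the face. Its stable manifold is thus transverse to the face and contains interior points, whose trajectories do not converge to $\e$. Linear stability of $\e$ follows from the proof of Proposition~\ref{prop:loc}, because $\Gamma<0$, $0<n_1^*<1$, and $x^*\ne p_{12}$. \qed

\section{Convergence for non-identical communities}\label{app:net}

We prove Theorem~\ref{thm:net}.

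\subsection{Reduction to one pair of communities}

Take any saturated equilibrium, and let $\ell=w$, so that $r_i=w_i/w_i^*=1+\gamma\xi_i/w_i^*$. By Eq.~\eqref{ident},
\begin{align*}
w_i^*\left[r_i\,g(x_j^*,n)-g(x_j,n)\right]&=\gamma\xi_i\,g(x_j^*,n)-w_i^*s(n)\xi_j\\
&=\omega\xi_i+s(n)(w_j^*\xi_i-w_i^*\xi_j)\\
&=\omega\xi_i+s(n)(w_j\xi_i-w_i\xi_j).
\end{align*}
With $y_i=\xi_i/\sqrt{r_i}$, Eq.~\eqref{Q} becomes
\begin{equation}\label{Qnet}
Q=\omega\sum_iy_i^2+\sum_{i<j}W_{ij}\,s(n_{ij})\,\Theta_{ij},\qquad
\Theta_{ij}=w_jy_i^2+w_iy_j^2-(w_i^*+w_j^*)\xi_i\xi_j .
\end{equation}
We show in the next subsection that
\begin{equation}\label{Theta}
-(\chi-1)w_{\max}(y_i^2+y_j^2)\le\Theta_{ij}\le k\,w_{\max}(y_i^2+y_j^2).
\end{equation}
Because $-\sigma\le s\le-\tau$, it follows that $s(n_{ij})\Theta_{ij}\ge-(\omega/\delta^\dagger)(y_i^2+y_j^2)$. Using $\sum_{j\ne i}W_{ij}\le\delta$, we obtain
\[
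Q\ge\omega\left(1-\frac{\delta}{\delta^\dagger}\right)\sum_iy_i^2
\ge\omega\left(1-\frac{\delta}{\delta^\dagger}\right)\frac{w_{\min}}{w_{\max}}\sum_i\xi_i^2 .
\]
Lemma~\ref{lem:conv} gives part (a).

\subsection{Proof of Eq.~\eqref{Theta}}

Because $w_i^*$ and $w_j^*$ lie in $[w_{\min},w_{\max}]$,
\[
(w_i^*+w_j^*)|\xi_i\xi_j|=\frac{w_i^*+w_j^*}{\sqrt{w_i^*w_j^*}}\sqrt{w_iw_j}\,|y_iy_j|\le\chi\,(w_jy_i^2+w_iy_j^2).
\]
This gives the lower bound, and the upper bound with the constant $1+\chi$. If $\gamma=0$, then $\chi=1$ and we are done.

It remains to obtain the constant $2$ when $\gamma>0$ and $w_{\max}\le5w_{\min}$. Multiplying $w$ by a positive constant does not affect the claim, so let $w_{\max}=1$. The claim is clear if $\xi_i\xi_j\ge0$. Otherwise we may assume that $\xi_i>0>\xi_j$. Put
\[
h=w_i^*\ge\tfrac15,\qquad u=\gamma\xi_i=w_i-h>0,\qquad v=-\gamma\xi_j=w_j^*-w_j\in(0,1).
\]
After multiplication by $\gamma^2/(uv)$, the claim reads
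\begin{equation}\label{key}
(2-w_j)\frac{h}{w_i}\,\frac uv+(2-w_i)\frac{w_j^*}{w_j}\,\frac vu\ \ge\ h+w_j^* .
\end{equation}
Since $w_j\le1-v$, we have $2-w_j\ge1+v$ and $w_j^*/w_j=1+v/w_j\ge1/(1-v)$. Also $2-w_i\ge1$. Let $z=\sqrt{h/w_i}\in[\sqrt h,1]$, so that $z^2u=h(1-z^2)$. The left-hand side of Eq.~\eqref{key} is at least
\[
2z^2u+z^2\,\frac{u(1-v)}{v}+\frac{v}{u(1-v)}\ \ge\ 2h(1-z^2)+2z,
\]
by the inequality of arithmetic and geometric means. The right-hand side of Eq.~\eqref{key} is at most $1+h$.

The difference $2h(1-z^2)+2z-1-h$ is concave in $z$, so it suffices to check the endpoints. At $z=1$, it equals $1-h\ge0$. At $z=\sqrt h$, it equals
\[
(1-\sqrt h)\left(2h^{3/2}+2h+\sqrt h-1\right).
\]
The second factor increases with $h$, and at $h=1/5$ it equals $(7-3\sqrt5)/(5\sqrt5)>0$. This proves Eq.~\eqref{key}.

\subsection{Two communities}

Let $M=2$. Because $k\ge2$, we have
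\begin{equation}\label{small}
\delta<\frac{\omega}{2\sigma w_{\max}}\le\frac12 .
\end{equation}
We show that $0<x_1^*<1$; the argument for $x_2^*$ is the same. As in Section~\ref{sec:3d}, saturation excludes $x_1^*=x_2^*=0$ and $x_1^*=x_2^*=1$.

Suppose that $x_1^*=1$. Then $n_1^*=1$ and $x_2^*<1$, so $G_1^*\ge0\ge G_2^*$. Because $g$ decreases in $n$,
\begin{align*}
G_1^*-G_2^*&\le(1-\delta)[g(1,1)-g(x_2^*,1)]-\delta s(n_{12}^*)(1-x_2^*)\\
&\le(2\delta-1)\sigma(1-x_2^*)<0,
\end{align*}
which is a contradiction.

Suppose that $x_1^*=0$. Then $n_1^*=0$ and $x_2^*>0$, so $G_1^*\le0\le G_2^*$. The analogous estimate gives $G_2^*-G_1^*\le[\delta\sigma-(1-\delta)\tau]x_2^*$. Moreover, $g\ge-c$ because $c>d$, so $G_1^*\ge(1-\delta)b-\delta c$. Hence
\[
(1-\delta)\tau\le\delta\sigma,\qquad(1-\delta)b\le\delta c .
\]
If $\tau<0$, Eq.~\eqref{omega} gives $\omega\le\sigma b\le2\delta\sigma c$. If $\tau\ge0$, then $a\le b$, so $(1-\delta)a\le\delta c$, and Eq.~\eqref{omega} gives
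\begin{align*}
\frac{(1-\delta)\omega}{\sigma}\le\delta c+(1-\delta)a
&=2\delta(1-\delta)w_{\max}-(1-2\delta)[\delta c-(1-\delta)a]\\
&\le2\delta(1-\delta)w_{\max}.
\end{align*}
In both cases $\omega\le2\delta\sigma w_{\max}$, which contradicts Eq.~\eqref{small}. Therefore $x^*\in(0,1)^2$.

Finally, suppose that two distinct saturated equilibria share this $x^*$. The equations $G_1=G_2=0$ express $n_1$ and $n_2$ as strictly decreasing functions of $n_{12}$, so the two equilibria differ in all three environments. Saturation then forces $E_{11}^*=E_{22}^*=E_{12}^*=0$, which implies $2p_{12}=p_1+p_2$. If this equality fails, the limit in Lemma~\ref{lem:conv} is always $(x^*,n^*)$. This equilibrium is Lyapunov stable because $Q\ge0$, so it is globally stable. \qed

\end{document}
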